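# Sharp bounds for the inner step size of a CQ-type algorithm for split variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Lohawech, Kaewcharoen and Farajzadeh treats the constraint $Ax\in \mathrm{VI}(Q,g)$, where $g$ is $\delta$-inverse strongly monotone, through the mapping $P_Q(I-\theta g)$ with $\theta<2\delta$. We study how far $\theta$ can be increased. For every $\theta>4\delta$ the algorithm can stall at a non-solution, whatever its other parameters are. When $Ax\in\mathrm{VI}(Q,g)$ is the only constraint, the answer depends on the condition number $\kappa$ of $AA^*$. In that case, for constant outer steps below $1/\|A\|^2$, we give a necessary and sufficient condition for weak convergence on all consistent problems with prescribed spectral bounds for $AA^*$. For $1<\kappa<\infty$, a suitable outer step exists exactly when $\theta<4\delta\kappa/(\kappa-1)$. If $g$ is required to be a gradient, the corresponding bound is $\theta<4\delta\bigl(1+\sqrt\kappa/(\sqrt\kappa-1)^2\bigr)$. Sharpness is shown by linear examples in dimension at most four.

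**MSC:** 47J25; 47H05; 65K15

**Keywords:** Split variational inequality problems; CQ algorithms; Step size thresholds; Counterexamples

## 1 Introduction

Let $Q$ be a nonempty closed convex subset of a real Hilbert space. The variational inequality problem for a mapping $g$ asks for $u\in Q$ with

$$\langle g(u),q-u\rangle\ge0\quad\text{for all }q\in Q. \tag{1.1}$$

For every $\theta>0$, its solution set $\mathrm{VI}(Q,g)$ is the zero set of the residual

$$R=I-P_Q(I-\theta g). \tag{1.2}$$

If $g$ is $\delta$-inverse strongly monotone and $\theta\le2\delta$, then $I-R$ is nonexpansive.

Censor, Gibali and Reich [7] introduced the split problem of finding $x\in\mathrm{VI}(C,f)$ with $Ax\in\mathrm{VI}(Q,g)$, where $A:H_1\to H_2$ is bounded and linear. Their method replaces $I-P_Q$ by $R$ in Byrne's CQ algorithm [6]. Tian and Jiang [13] added an extragradient step, so that $f$ need only be monotone and $k$-Lipschitz. Lohawech, Kaewcharoen and Farajzadeh [11] also required $x$ to be fixed by a nonexpansive mapping $S:C\to C$, and studied

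$$\begin{aligned}
y_n&=\mu_nx_n+(1-\mu_n)P_C\bigl(x_n-\gamma_nA^*R(Ax_n)\bigr),\\
z_n&=P_C\bigl(y_n-\lambda_nf(y_n)\bigr),\\
x_{n+1}&=\alpha_ny_n+(1-\alpha_n)SP_C\bigl(y_n-\lambda_nf(z_n)\bigr).
\end{aligned}\tag{1.3}$$

Their weak convergence results for (1.3) [11, Theorems 3.3, 4.4 and 4.5] assume $\theta<2\delta$ and $\gamma_n\|A\|^2<1$. When $C=H_1$, $f=0$ and $S=I$, all three methods become

$$x_{n+1}=x_n-\tau_nA^*R(Ax_n), \tag{1.4}$$

with $\tau_n=(1-\mu_n)\gamma_n$ in the case of (1.3). We call $\theta$ the inner step and $\tau_n$ the outer step.

The bound $2\delta$ is known to be improvable. By results of Giselsson [9] and of Bartz, Dao and Phan [3], $R$ is $(1-\frac{\theta}{4\delta})$-inverse strongly monotone for $\theta<4\delta$. Hence, on consistent problems, (1.4) with constant step $\tau$ converges weakly if

$$\tau\|A\|^2<2-\frac{\theta}{2\delta}. \tag{1.5}$$

This is the widest range we know of for a general $A$.

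More is known for $A=I$. Abbas and Attouch [1] proved convergence of the associated flow for $\theta<4\delta$, with a proximal mapping in place of $P_Q$, and asked whether a restriction on $\theta$ is needed. None is needed for gradients [1, 5]. Long inner steps have also been handled by merit functions under other hypotheses on $g$ [8, 14]. These results do not cover the factor $AA^*$ that appears when (1.4) is written in terms of $Ax_n$.

This paper shows that this factor creates a sharp threshold. Put

$$\sigma(A)=\inf_{\|u\|=1}\|A^*u\|,\qquad \kappa=\|A\|^2/\sigma(A)^2\in[1,\infty].$$

For a constant step $\tau<1/\|A\|^2$, write

$$h=\frac{\theta}{2\delta},\qquad m=\tau\sigma(A)^2,\qquad L=\tau\|A\|^2 .$$

Theorem 3.3 states that (1.4) converges weakly to a solution, on all consistent problems with these parameters, if and only if

$$hL<1\quad\text{and}\quad (h-1)(L-m)\le L\sqrt{1-hm}+m\sqrt{1-hL}. \tag{1.6}$$

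Theorem 4.1 finds a different threshold for gradients. For $1<\kappa<\infty$, the supremum of the inner steps for which the other parameters can be chosen to guarantee convergence is as follows.

| Algorithm and data | Supremum of $\theta$ | Value for $\kappa=4$ |
|---|---|---|
| (1.3), arbitrary $A,C,f,S$ | $4\delta$ | not applicable |
| (1.4), given $\kappa$ | $4\delta\bigl(1+\frac1{\kappa-1}\bigr)$ | $16\delta/3$ |
| (1.4), given $\kappa$, $g$ a gradient | $4\delta\bigl(1+\frac{\sqrt\kappa}{(\sqrt\kappa-1)^2}\bigr)$ | $12\delta$ |

In the first row, convergence below $4\delta$ follows from the known results above. In the other two rows we prove both directions. The convergence proofs use the multiplier technique of Popov and of Zames and Falb [15], which was applied to optimization algorithms in [10].

## 2 Preliminaries

Throughout, $H_1,H_2$ are real Hilbert spaces, $A:H_1\to H_2$ is a nonzero bounded linear operator, and $Q\subset H_2$ is nonempty, closed and convex. The mapping $g:H_2\to H_2$ is $\delta$-inverse strongly monotone ($\delta$-ism):

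$$\langle g(u)-g(u'),u-u'\rangle\ge\delta\|g(u)-g(u')\|^2 .$$

We keep the notation $h=\theta/(2\delta)$. The set $\Gamma=\{x\in H_1:Ax\in\mathrm{VI}(Q,g)\}$ is closed and convex, and the problem is called consistent if $\Gamma\neq\emptyset$.

Fix $z\in\Gamma$. Put $u^*=Az$ and $\ell(q)=\theta\langle g(u^*),q-u^*\rangle$, so that $\ell\ge0$ on $Q$. To a point $u\in H_2$ we attach

$$p=P_Q(u-\theta g(u)),\qquad r=u-p=R(u),\qquad b=\theta\bigl(g(u)-g(u^*)\bigr),\qquad v=r-b .$$

The vectors attached to $u'$ carry primes, and those attached to $u_n=Ax_n$ carry the index $n$. At $u^*$ we have $r=b=v=0$.

**Lemma 2.1.** *For all $u,u'\in H_2$ and $q\in Q$,*

$$\langle b'-b,u'-u\rangle\ge\tfrac1{2h}\|b'-b\|^2,\qquad \langle v'-v,p'-p\rangle\ge0, \tag{2.1}$$

$$\langle v,q-p\rangle\le\ell(q)-\ell(p),\qquad 0\le\ell(p)\le\langle v,p-u^*\rangle, \tag{2.2}$$

$$\begin{aligned}0&\le\langle v,p-u^*\rangle+\langle b,u-u^*\rangle-\tfrac1{2h}\|b\|^2\\&=\langle r,u-u^*\rangle-\|r\|^2+\langle b,r\rangle-\tfrac1{2h}\|b\|^2 .\end{aligned} \tag{2.3}$$

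*Proof.* The first part of (2.1) restates that $g$ is $\delta$-ism. Since $u-\theta g(u)-p=v-\theta g(u^*)$, the first part of (2.2) is the characterization of the projection. Taking $q=u^*$ gives the second part. Applying the first part to $(u,p')$ and $(u',p)$ and adding gives the rest of (2.1). The inequality in (2.3) follows from (2.1) and (2.2), and the equality follows by substituting $v=r-b$ and $p=u-r$. □

**Lemma 2.2.** *Let $\Gamma\ne\emptyset$, and let $\{x_n\}$ be bounded with $R(Ax_n)\to0$. Suppose that for each $z\in\Gamma$ there is a nonincreasing sequence $V_n(z)$ such that $V_n(z)-\|x_n-z\|^2\to0$, uniformly on bounded subsets of $\Gamma$. Then $\{x_n\}$ converges weakly to some $\bar z\in\Gamma$, and $P_\Gamma x_n\to\bar z$.*

*Proof.* For $q\in Q$, monotonicity and the projection inequality give

$$\langle g(q),q-u_n\rangle\ge\langle g(u_n),q-u_n\rangle\ge\theta^{-1}\langle r_n,q-p_n\rangle-\langle g(u_n),r_n\rangle\to0 .$$

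Thus each weak cluster point $x$ satisfies $Ax\in Q$ and $\langle g(q),q-Ax\rangle\ge0$ for all $q\in Q$. By Minty's lemma, $x\in\Gamma$. Also, $\lim\|x_n-z\|$ exists for each $z\in\Gamma$. Opial's lemma (see [4]) now gives $x_n\rightharpoonup\bar z\in\Gamma$.

Let $d=\lim\|x_n-\bar z\|$. The points $\bar z_n=P_\Gamma x_n$ are bounded, and

$$d^2+\|\bar z_n-\bar z\|^2=\lim_{j}V_j(\bar z_n)\le V_n(\bar z_n)=\|x_n-\bar z_n\|^2+o(1)\le d^2+o(1).$$

Hence $\bar z_n\to\bar z$. □

The next lemma is the strict Kalman–Yakubovich–Popov lemma [12, Theorem 1] for the system $\dot s=-s+w$, applied to the form $\Omega(s,w-s)$. It is used only in Section 4.

**Lemma 2.3** ([12]). *Let $\Omega$ be a real quadratic form on $\mathbb R^2\times\mathbb R^2$. Suppose that its Hermitian extension satisfies $\Omega(s,i\omega s)<0$ and $\Omega(0,s)<0$ for all $\omega\in\mathbb R$ and all nonzero $s\in\mathbb C^2$. Then there is a real symmetric $2\times2$ matrix $W$ such that $\Omega(s,\dot s)+2s^{\mathsf T}W\dot s$ is negative definite in $(s,\dot s)\in\mathbb R^4$.*

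Two of our examples use the following function. For distinct unit vectors $e,w\in H_2$, let $d=e-w$ and

$$\phi_{e,w}(u)=\frac{\langle u,d\rangle^2}{2\delta\|d\|^2}. \tag{2.4}$$

Its gradient is $\delta^{-1}$ times an orthogonal projection, so it is self-adjoint and $\delta$-ism. Since $\langle e,d\rangle=\|d\|^2/2$, we have $\theta\nabla\phi_{e,w}(e)=h(e-w)$.

## 3 Main results

We begin with the full algorithm (1.3).

**Proposition 3.1.** *Let $\theta>4\delta$, $H_1=H_2=\mathbb R^2$, $A=I$, $f=0$ and $S=I$. There are lines $C,Q$ through $0$, a convex quadratic function with $\delta$-ism gradient $g$, and a point $x_1\in C$ such that $0$ is a solution, $x_1$ is not, and (1.3) gives $x_n=x_1$ for all $n$ and all choices of $\mu_n,\alpha_n,\gamma_n,\lambda_n$.*

*Proof.* Here $h>2$. Put $e=(1,0)$ and $p=(1,\sqrt{h(h-2)})$, so that $\|p\|=h-1$. Let $C=\mathbb Re$, $Q=\mathbb Rp$, $w=p/(h-1)$ and $g=\nabla\phi_{e,w}$. Then $0$ is a solution, and

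$$\langle e-\theta g(e),p\rangle=\langle(1-h)e+hw,p\rangle=(h-1)^2=\|p\|^2 .$$

Hence $P_Q(e-\theta g(e))=p$, and $R(e)=e-p$ is nonzero and orthogonal to $C$. Take $x_1=e$. □

**Remark 3.2.** Adding the two inequalities in (2.1) gives

$$\langle r'-r,u'-u\rangle\ge\|r'-r\|^2-\langle b'-b,r'-r\rangle+\tfrac1{2h}\|b'-b\|^2\ge\bigl(1-\tfrac h2\bigr)\|r'-r\|^2,$$

which is the estimate of [3, 9]. For $\theta<4\delta$, the mapping $T=I-(2-h)R$ is therefore nonexpansive, with fixed point set $\mathrm{VI}(Q,g)$. By [11, Theorem 3.1], algorithm (1.3) then converges weakly to a solution, if one exists, provided that $\mu_n$, $\alpha_n$, $k\lambda_n$ and $\gamma_n\|A\|^2/(2-h)$ stay in a compact subset of $(0,1)$. So $4\delta$ is the exact supremum for (1.3). We do not decide the endpoint $\theta=4\delta$ for general $C,f,S$.

We now determine the exact region for (1.4), including its boundary.

**Theorem 3.3.** *Let $\delta,\theta,\tau,\Lambda>0$ and $0\le\sigma\le\Lambda$. Put $h=\theta/(2\delta)$, $m=\tau\sigma^2$ and $L=\tau\Lambda^2$, and assume $L<1$. The following are equivalent.*

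(i) *For all $H_1,H_2$, every $A$ with $\|A\|=\Lambda$ and $\sigma(A)=\sigma$, every $Q$ and $\delta$-ism $g$ with $\Gamma\neq\emptyset$, and every $x_1$, the sequence (1.4) with $\tau_n=\tau$ converges weakly to a point of $\Gamma$.*

(ii) *Condition (1.6) holds.*

*If (ii) holds, the weak limit equals $\lim P_\Gamma x_n$. If (ii) fails, there is a counterexample in dimension at most four in which $Q$ is a subspace and $g$ is linear.*

*Proof.* Steps 1–3 prove that (ii) implies (i), and Step 4 proves the converse.

*Step 1: choice of a multiplier.* Put

$$\beta=\frac{h-1+\sqrt{1-hL}}{hL}.$$

Then $\beta>0$. This is clear for $h\ge1$, and for $h<1$ it follows from $1-hL>(1-h)^2$. We claim that

$$|h\beta\xi-(h-1)|\le\sqrt{1-h\xi}\qquad(m\le\xi\le L). \tag{3.1}$$

The right side is concave. The affine function $h\beta\xi-(h-1)$ is at most $\sqrt{1-h\xi}$ at $\xi=0$ and equals it at $\xi=L$, which gives the upper estimate. It is at least $-\sqrt{1-h\xi}$ at $\xi=L$, and the same inequality at $\xi=m$ is the second part of (1.6). This gives the lower estimate.

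The operator $M=\tau AA^*$ has spectrum in $[m,L]$. Define

$$D=I-hM,\qquad Z=D+M+h\beta M^2,\qquad \Pi=\tfrac1h\bigl[(h\beta M-(h-1)I)^2-D\bigr].$$

Then $D\succeq(1-hL)I$ and $Z\succeq0$, while (3.1) gives $\Pi\preceq0$.

*Step 2: a nonincreasing sequence.* Fix $z\in\Gamma$, and translate both spaces so that $z=0$ and $u^*=0$. Put $w_n=u_n-b_n/h$ and

$$G_n=h\bigl(\|u_n\|^2-\|w_n\|^2\bigr),\qquad F_n=\langle v_n,p_n\rangle-\ell(p_n),\qquad E_n=G_n+2F_n .$$

Lemma 2.1 gives $G_n\ge0$, $F_n\ge0$ and $\|w_{n+1}-w_n\|\le\|u_{n+1}-u_n\|$.

Omit the index $n$ and write a prime for the index $n+1$, so that $u'=u-Mr$. Put $\hat u=(1+\beta)u'-\beta u$, and define $\hat w,\hat b,\hat r,\hat v$ in the same way. Apply the identity

$$\|\hat u\|^2=(1+\beta)\|u'\|^2-\beta\|u\|^2+\beta(1+\beta)\|u'-u\|^2$$

to both $u$ and $w$. Since $h(\hat u-\hat w)=\hat b=\hat r-\hat v$ and $\hat u-p'=r'-\beta Mr$, we obtain

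$$\begin{aligned}
(1+\beta)G'-\beta G&\le h\bigl(\|\hat u\|^2-\|\hat w\|^2\bigr)\\
&=h\|\hat u-p'\|^2-h\|\hat w-p'\|^2+2\langle\hat b,p'\rangle\\
&\le h\|r'-\beta Mr\|^2+2\langle\hat r,p'\rangle-2\langle\hat v,p'\rangle .
\end{aligned}$$

By (2.2), $\langle v,p'\rangle\le F+\ell(p')$. Hence

$$\langle\hat v,p'\rangle\ge(1+\beta)F'-\beta F+\ell(p')\ge(1+\beta)F'-\beta F,$$

and so

$$(1+\beta)E'-\beta E\le h\|r'-\beta Mr\|^2+2\langle\hat r,p'\rangle. \tag{3.2}$$

Let $X_n=\|x_n\|^2/\tau$ and $U_n=(1+\beta)X_{n+1}-\beta X_n$. From (1.4),

$$2\langle r_n,u_n\rangle=X_n-X_{n+1}+\langle Mr_n,r_n\rangle .$$

Using $p'=u'-r'=u-Mr-r'$, we find

$$2\langle\hat r,p'\rangle=U-U'+(1+\beta)\langle Mr',r'\rangle+\beta\langle Mr,r\rangle-2(1+\beta)\|r'\|^2+2\beta\langle r,r'\rangle .$$

After collecting terms, the right side of (3.2) becomes

$$U-U'+\beta\langle Zr,r\rangle-\beta\langle Zr',r'\rangle+\langle\Pi r',r'\rangle-\beta\langle D(r'-r),r'-r\rangle .$$

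Therefore $V_n=U_n+\beta E_n+\beta\langle Zr_n,r_n\rangle$ satisfies

$$V_{n+1}+\beta(1-hL)\|r_{n+1}-r_n\|^2\le V_n. \tag{3.3}$$

*Step 3: convergence.* Boundedness follows as it does for inertial methods [2]. We have $(1+\beta)X_{n+1}-\beta X_n\le V_n\le V_1$, so $X_n\le\max\{X_1,V_1\}$ by induction. Then $V_n\ge-\beta X_n$ is bounded below, and (3.3) gives $r_{n+1}-r_n\to0$.

Thus the second differences of $\{x_n\}$ tend to zero. For each fixed $j$,

$$x_{n+j}-x_n-j(x_{n+1}-x_n)\to0 .$$

Hence $\limsup\|x_{n+1}-x_n\|\le2\sup\|x_n\|/j$ for all $j$, which means that $A^*r_n\to0$.

If $\sigma>0$, it follows that $r_n\to0$. If $\sigma=0$, then (1.6) gives $h\le2$, and (2.3) yields

$$\|r_n-\tfrac12b_n\|^2\le\langle r_n,u_n\rangle=\langle A^*r_n,x_n\rangle\to0 .$$

Consequently $\langle b_n,u_n\rangle\to0$. By (2.1), $b_n\to0$, and again $r_n\to0$.

Finally, undo the translation. By (2.3),

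$$0\le E_n\le2\langle r_n,u_n-Az\rangle+(h-2)\|r_n\|^2 .$$

Also $U_n-X_n=(1+\beta)(X_{n+1}-X_n)$. Hence $\tau V_n-\|x_n-z\|^2\to0$ uniformly on bounded subsets of $\Gamma$, and Lemma 2.2 applies.

*Step 4: counterexamples.* Suppose that (1.6) fails. In each example below, $0\in\Gamma$.

If $hL\ge1$, take $A=\operatorname{diag}(\Lambda,\sigma)$, $Q=\mathbb R^2$, $g=I/\delta$ and $x_1=(1,0)$. Then $x_{n+1}=(1-2hL)x_n$, which does not converge.

If $hL<1$ and $m=0$, then $h>2$. Take $Q$, $g$ and $e$ from Proposition 3.1, with $A=\operatorname{diag}(\Lambda,0)$ and $x_1=e/\Lambda$. Then $A^*R(Ax_1)=0$ but $x_1\notin\Gamma$.

In the remaining case $m>0$, the numbers $d_1=\sqrt{1-hm}$ and $d_2=\sqrt{1-hL}$ are positive, and

$$(h-1)(L-m)>Ld_1+md_2. \tag{3.4}$$

Let $H_1=H_2=\mathbb C^2$ with the real inner product $\operatorname{Re}(\cdot\,|\,\cdot)$, where $(\cdot\,|\,\cdot)$ is the Hermitian product, linear in its first argument. Take $A=\operatorname{diag}(\sigma,\Lambda)$, so that $M=\operatorname{diag}(m,L)$. Put

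$$e=\bigl(\sqrt{Ld_2},\sqrt{md_1}\bigr),\qquad a_j=(M^je\,|\,e)\quad(j=0,1,2).$$

Then

$$a_0a_2-a_1^2=mLd_1d_2(L-m)^2,\qquad a_2=mL(Ld_1+md_2),\qquad a_0-ha_1=d_1d_2(Ld_1+md_2).$$

So (3.4) implies

$$\Delta:=(h-1)^2(a_0a_2-a_1^2)-a_2(a_0-ha_1)>0 .$$

For $\zeta\in\mathbb C$, put $u=Me$, $r=\zeta e$ and $p=u-r$. Suppose first that $|1-\zeta|=1$, and let $s=|\zeta|^2$. Then $\operatorname{Re}\zeta=s/2$ and $(\operatorname{Im}\zeta)^2=s-s^2/4$. Moreover $\|u\|^2=a_2$, $\|p\|^2=a_2+s(a_0-a_1)$, and

$$(hu-r\,|\,p)=ha_2+s\bigl(a_0-\tfrac{h+1}2a_1\bigr)+i(h-1)a_1\operatorname{Im}\zeta .$$

It follows that

$$h^2\|u\|^2\|p\|^2-|(hu-r\,|\,p)|^2=\Delta s+O(s^2).$$

This is positive for small $s>0$. By continuity we can choose $\zeta$ with $|1-\zeta|>1$ for which the left side is still positive. In particular $p\ne0$, and

$$w=\frac{(hu-r\,|\,p)}{h\|p\|^2}\,p$$

satisfies $\|w\|<\|u\|$. Define

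$$Q=\mathbb Cp,\qquad Ny=\frac{(y\,|\,u)}{\|u\|^2}\,w,\qquad g=\frac{I-N}{2\delta}.$$

Since $\|N\|<1$, the mapping $g$ is $\delta$-ism, and even strongly monotone. By the choice of $w$, the vector $u-\theta g(u)-p=r-hu+hw$ is orthogonal to $Q$. Hence $R(u)=r$ and $MR(u)=\zeta u$.

The mapping $R$ is complex linear. Starting from $x_1=A^{-1}u$, we therefore get $Ax_n=(1-\zeta)^{n-1}u$, which is unbounded. □

**Corollary 3.4.** *Fix $\delta,\theta,\sigma,\Lambda$ as above, and let $\kappa=\Lambda^2/\sigma^2$. For $1<\kappa<\infty$, statement (i) of Theorem 3.3 holds for some $\tau\in(0,1/\Lambda^2)$ if and only if*

$$\theta<\frac{4\delta\kappa}{\kappa-1}.$$

*For $\kappa=\infty$ the condition is $\theta\le4\delta$, and for $\kappa=1$ there is no condition. Whenever such a $\tau$ exists, all smaller positive steps also work.*

*Proof.* For $\kappa<\infty$, the second part of (1.6) reads

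$$(h-1)(\kappa-1)\le\kappa\sqrt{1-h\tau\sigma^2}+\sqrt{1-h\tau\Lambda^2}.$$

The right side increases strictly to $\kappa+1$ as $\tau\downarrow0$. For $\kappa=\infty$, the second part of (1.6) is $h\le2$. □

**Remark 3.5.**

(i) If $h\le2$ and $hL<1$, then $L\sqrt{1-hm}\ge L(1-hm)\ge L-m$, so (1.6) holds. Thus, for every $A$ and every constant $\tau<1/\|A\|^2$, it suffices that $\theta\le4\delta$ and $\tau\theta\|A\|^2<2\delta$. For $2\delta<\theta\le4\delta$ this is strictly wider than (1.5), because $1/h>2-h$.

(ii) The necessity in Theorem 3.3 concerns the class of all operators with the given $\sigma$ and $\Lambda$. In the last example, both singular values have real multiplicity two. We do not claim that (1.6) is necessary for each individual $A$.

## 4 Applications

We now consider the minimization constraint of [11, Theorem 4.4]. Let $g=\nabla\phi$ with $\phi$ convex and differentiable, so that

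$$\Gamma=\{x:Ax\in\operatorname*{arg\,min}_Q\phi\}.$$

For $\kappa=\infty$, the bound $\theta\le4\delta$ of Corollary 3.4 remains sharp, because the example in Proposition 3.1 is a gradient. For $1<\kappa<\infty$ the threshold is strictly larger than in Corollary 3.4.

**Theorem 4.1.** *Let $\sigma(A)>0$, and put*

$$\theta_*=4\delta\Bigl(1+\frac{\sqrt\kappa}{(\sqrt\kappa-1)^2}\Bigr),$$

*with $\theta_*=\infty$ if $\kappa=1$.*

(i) *If $\theta<\theta_*$, there is $\tau_0>0$, depending only on $\theta/\delta$, $\sigma(A)$ and $\|A\|$, with the following property. Let $g$ be a $\delta$-ism gradient, let $\Gamma\ne\emptyset$, and let $0<\inf\tau_n\le\sup\tau_n\le\tau_0$. Then every sequence (1.4) converges weakly to $\lim P_\Gamma x_n\in\Gamma$.*

(ii) *Suppose that $\theta\ge\theta_*$ and that $\sigma(A)^2$ and $\|A\|^2$ are eigenvalues of $AA^*$, as is automatic when $\dim H_2<\infty$. Then there are a line $Q$, a convex quadratic $\phi$ with $\delta$-ism gradient and $\Gamma\neq\emptyset$, and a point $x_1$ such that (1.4) is unbounded whenever $\inf\tau_n>0$.*

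*Proof.* Rescaling $A$, $x_n$ and $\tau_n$, we may assume that $B=AA^*$ has spectrum in $[\xi_1,\xi_2]=[\kappa^{-1/2},\kappa^{1/2}]$. Only this inclusion is used in (i). So if $\kappa=1$, we may replace it by a slightly larger number for which $\theta<\theta_*$ still holds. Put

$$\rho=\frac{2\sqrt\kappa}{\kappa+1}\in(0,1),\qquad h_*=\frac{\theta_*}{2\delta}=\frac{2-\rho}{1-\rho}.$$

The numbers $\xi_1,\xi_2$ are the roots of $\xi^2-2\xi/\rho+1$.

*Proof of (i). Step 1: a quadratic form.* Define the positive constants

$$\nu=1+\frac{1-\rho}{2h_*\rho},\qquad a=\frac{(1-\rho)\nu}2,\qquad c=\frac{\nu-1}\rho .$$

Substitution gives

$$a=h_*\rho\nu(\nu-1)=h_*\rho^2\nu c,\qquad h_*-2=h_*\rho^2(2\nu-1),\qquad \nu=a\bigl(h_*+\rho(h_*-1)\bigr). \tag{4.1}$$

For real variables $s=(r,b)$ and $\dot s=(\dot r,\dot b)$, consider

$$\begin{aligned}
\Omega_\xi(s,\dot s)={}&-r^2+br-\frac{b^2}{2h}-a(r-b)(\xi r+\dot r)-(a+\rho\nu)\xi br\\
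&-c(\dot r-\dot b)(\xi r+\dot r)-(a+c)\Bigl(\xi\dot br+\frac{\dot b^2}{2h}\Bigr).
\end{aligned}$$

We check the hypotheses of Lemma 2.3 for $\xi\in\{\xi_1,\xi_2\}$. With $t=1+c\omega^2$ and $J=t-\rho\nu\xi-i\omega a(1+\xi)$, the Hermitian extension satisfies

$$\Omega_\xi(s,i\omega s)=-(t+a\xi)|r|^2+\operatorname{Re}(Jb\bar r)-\frac{t+a\omega^2}{2h}|b|^2 .$$

Comparing coefficients of $\xi$ with the help of (4.1) gives the identity

$$h_*|J|^2-2(t+a\xi)(t+a\omega^2)=h_*(\rho^2\nu^2+a^2\omega^2)\Bigl(\xi^2-\frac{2\xi}\rho+1\Bigr)-h_*\rho^2(t-\nu)^2 .$$

The right side is nonpositive. Since $h<h_*$, we get $h|J|^2<2(t+a\xi)(t+a\omega^2)$, so $\Omega_\xi(s,i\omega s)$ is negative definite. Next,

$$\Omega_\xi(0,\dot s)=-c\dot r^2+c\dot b\dot r-\frac{a+c}{2h}\dot b^2$$

is negative definite, because (4.1) gives $(h-2)c<2h_*\rho^2\nu c=2a$.

By Lemma 2.3, there are symmetric matrices $W_1,W_2$ and a number $\varepsilon>0$ such that

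$$\Omega_{\xi_j}(s,\dot s)+2s^{\mathsf T}W_j\dot s\le-3\varepsilon|s|^2\qquad(j=1,2).$$

These inequalities also hold for $H_2$-valued variables, with inner products in place of products, as one sees by expanding in an orthonormal basis.

Let $K_1$ and $K_2$ be the positive square roots of $(\xi_2I-B)/(\xi_2-\xi_1)$ and $(B-\xi_1I)/(\xi_2-\xi_1)$. Then $K_1^2+K_2^2=I$ and $\xi_1K_1^2+\xi_2K_2^2=B$. Apply the $j$th inequality to $(K_js,K_j\dot s)$ and add. This gives

$$\Omega_B(s,\dot s)+2\langle\mathcal Ws,\dot s\rangle\le-3\varepsilon\|s\|^2\qquad(s,\dot s\in H_2\times H_2). \tag{4.2}$$

Here $\mathcal W=W_1\otimes K_1^2+W_2\otimes K_2^2$, and $\Omega_B$ is $\Omega_\xi$ with $B$ in place of $\xi$.

*Step 2: a descent inequality.* Fix $z\in\Gamma$, and put $X=\frac12\|x-z\|^2$ and

$$\psi(u)=\theta\bigl(\phi(u)-\phi(u^*)\bigr)-\ell(u).$$

Then $\psi$ is convex, $\nabla\psi(u)=b$, and $0\le\psi(u)\le\langle b,u-u^*\rangle$.

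Along (1.4), omit the index $n$ and let a dot denote a difference quotient, for example $\dot r=(r_{n+1}-r_n)/\tau_n$. Thus

$$\dot u=-Br,\qquad \dot p=-Br-\dot r,\qquad\dot v=\dot r-\dot b .$$

By Lipschitz continuity, all these dotted vectors have norm $O(\|r\|)$. Here and below, the implied constants depend only on $h$ and $\kappa$.

From (2.3),

$$\dot X=-\langle r,u-u^*\rangle+O(\tau_n\|r\|^2)\le-\|r\|^2+\langle b,r\rangle-\tfrac1{2h}\|b\|^2+O(\tau_n\|r\|^2).$$

From (2.2) and the convexity of $\psi$, the difference quotients of $\ell(p_n)$ and $\psi(u_n)$ satisfy

$$\dot\ell\le\langle v_{n+1},\dot p\rangle=\langle v,\dot p\rangle+O(\tau_n\|r\|^2),\qquad \dot\psi\le\langle b_{n+1},\dot u\rangle=\langle b,\dot u\rangle+O(\tau_n\|r\|^2).$$

Multiply these three estimates by $\eta\in(0,1]$, $a$ and $a+\rho\nu$, respectively, and sum. To the right side add

$$c\langle\dot v,\dot p\rangle+(a+c)\bigl(\langle\dot b,\dot u\rangle-\tfrac1{2h}\|\dot b\|^2\bigr),$$

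which is nonnegative by (2.1). With $s=(r,b)$, the result is

$$\eta\dot X+a\dot\ell+(a+\rho\nu)\dot\psi\le\Omega_B(s,\dot s)+O\bigl((1-\eta+\tau_n)\|s\|^2\bigr).$$

The difference quotient of $\langle\mathcal Ws_n,s_n\rangle$ is $2\langle\mathcal Ws,\dot s\rangle+O(\tau_n\|r\|^2)$. Define a function of $x\in H_1$ by

$$V^\eta(x)=\eta X+a\ell(p)+(a+\rho\nu)\psi(u)+\langle\mathcal Ws,s\rangle,\qquad u=Ax .$$

By (4.2), there are $\eta_0\in(0,1)$ and $\tau_0\in(0,1/\xi_2]$, depending only on $h$ and $\kappa$, such that

$$V^\eta(x_{n+1})\le V^\eta(x_n)-\varepsilon\tau_n\|s_n\|^2\qquad(\eta\in\{\eta_0,1\},\ \tau_n\le\tau_0). \tag{4.3}$$

*Step 3: $V^{\eta_0}$ is nonnegative.* Fix $x\in H_1$. Replace $Q$ by its intersection with a closed ball containing $u^*$ and the point $p$ attached to $Ax$. Then $z$ is still a solution, and $V^{\eta_0}(x)$ is unchanged.

Run (1.4) for this new problem from $x$, with constant step $\tau_0$. We have

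$$u_{n+1}=(I-\tau_0B)u_n+\tau_0Bp_n .$$

Since $\|I-\tau_0B\|<1$ and $\{p_n\}$ is bounded, $\{u_n\}$ and $\{s_n\}$ are bounded. Hence $V^{\eta_0}(x_n)\ge\langle\mathcal Ws_n,s_n\rangle$ is bounded below. By (4.3), $s_n\to0$ and

$$V^{\eta_0}(x)\ge\lim V^{\eta_0}(x_n)\ge0 .$$

*Step 4: convergence.* Return to the original problem. Step 3 gives $V^1\ge(1-\eta_0)X$. So (4.3) shows that $\{x_n\}$ is bounded and that $r_n\to0$ and $b_n\to0$.

In particular $g(Az)=\lim g(u_n)$ for every $z\in\Gamma$, so $b_n$ and $v_n$ do not depend on $z$. We have

$$0\le\ell(p_n)\le\|v_n\|\|p_n-Az\|,\qquad0\le\psi(u_n)\le\|b_n\|\|u_n-Az\| .$$

Hence $2V^1(x_n)-\|x_n-z\|^2\to0$ uniformly on bounded subsets of $\Gamma$. Lemma 2.2 proves (i).

*Proof of (ii).* Let $Y$ be the plane spanned by eigenvectors of $B$ for $\xi_1$ and $\xi_2$. On $Y$ we have $\operatorname{tr}B=2/\rho$, $\det B=1$ and $B^2=(2/\rho)B-I$. Since $\xi_1<1<2-\rho<1/\rho<\xi_2$, there is an orthonormal basis $e_1,e_2$ of $Y$ with $\langle Be_2,e_2\rangle=2-\rho$. Then

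$$\langle Be_1,e_1\rangle=\frac2\rho-2+\rho,\qquad \|Be_1\|^2=\frac2\rho\langle Be_1,e_1\rangle-1=\Bigl(\frac2\rho-1\Bigr)^2 .$$

Put $w=Be_1/\|Be_1\|$. We have $\langle Be_1,e_1-w\rangle=-(1-\rho)$, so $w\ne e_1$.

Take $Q=\mathbb Re_1$ and $\phi=\phi_{e_1,w}$ from (2.4). Then $0\in\Gamma$. Since $\nabla\phi$ is self-adjoint,

$$R(u)=h\langle u,e_1-w\rangle e_1+\langle u,e_2\rangle e_2\qquad(u\in Y).$$

Thus $BR$ maps $Y$ into itself, and on $Y$

$$\operatorname{tr}(BR)=2-\rho-h(1-\rho)=(1-\rho)(h_*-h)\le0,\qquad\det(BR)=h\bigl(1-\langle e_1,w\rangle\bigr)>0 .$$

So $BR|_Y$ has a complex eigenvalue $\lambda\ne0$ with $\operatorname{Re}\lambda\le0$. Let $\chi:Y\to\mathbb C$ be a corresponding left eigenfunctional. As $A$ is onto, we can choose $x_1$ with $u_1=Ax_1\in Y$ and $\chi(u_1)\neq0$. Then $u_{n+1}=(I-\tau_nBR)u_n$, and

$$|\chi(u_{n+1})|^2=|1-\tau_n\lambda|^2|\chi(u_n)|^2\ge(1+\tau_n^2|\lambda|^2)|\chi(u_n)|^2 .$$

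Hence $\{x_n\}$ is unbounded whenever $\inf\tau_n>0$. □

**Remark 4.2.** For every matrix $A$ of full row rank, Theorem 4.1 determines exactly which inner steps can be used in (1.4) for gradients, and a quadratic function on a line is already a worst case. Unlike Theorem 3.3, it does not identify the largest admissible outer step.
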